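# A direct proof of the linear rate of the gradient projection method for co-coercive variational inequalities with an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khanh, Vinh and Vuong proved that the gradient projection method with stepsize $\lambda\in\,]0,2\mu[$ converges at an explicit linear rate for a $\mu$-co-coercive variational inequality in a Hilbert space, provided that a global projection-type error bound holds. We prove their theorem, with the same constants, from one inequality valid for arbitrary feasible points. The proof needs no comparison between projections with different stepsizes, and it quotes only the variational characterization of the projection. Under the same assumptions, it also gives a better rate for $\lambda<1$.

**Keywords.** Co-coercivity; Error bound; Gradient projection method; Linear convergence; Variational inequality.

## 1. Introduction

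The gradient projection method solves a variational inequality (VI) by repeating the step $u^{k+1}=P_K(u^k-\lambda F(u^k))$. Suppose that $F$ is co-coercive with modulus $\mu$, that $0<\lambda<2\mu$, and that a solution exists. Then the iterates converge weakly [2], but they need not converge in norm [3]. Khanh, Vinh and Vuong [1, Theorem 4.1], following a scheme of Tseng [4], obtained an explicit linear rate under the further assumption that the residual $r(u)=\|u-P_K(u-F(u))\|$ bounds the distance to the solution set up to a constant factor.

Their proof rests on two separate estimates. The first, derived from the firm nonexpansiveness of $P_K$, says that for every solution $p$,
$$\|u^k-p\|^2-\|u^{k+1}-p\|^2\ge\Big(1-\frac{\lambda}{2\mu}\Big)\|u^k-u^{k+1}\|^2. \tag{1.1}$$
The second, a lemma of Gafni and Bertsekas [5, Lemma 1], compares the stepsizes $\lambda$ and $1$:
$$\|u^k-u^{k+1}\|\ge\min\{1,\lambda\}\,r(u^k). \tag{1.2}$$
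The proof is completed by Minty's lemma and a theorem on Fejér monotone sequences [6, Theorem 5.12].

The shortest alternative known to us obtains (1.1) from the composition rule for averaged operators [7] and then argues as in [8, Lemma 3.8] or [9, Theorem 2]. It still needs (1.2), because the error bound concerns the stepsize $1$. Residual comparison also remains the standard tool in recent work [10, Section 4.3].

The aim of this note is to replace (1.1) and (1.2) by a single inequality, Proposition 3.1. The idea is to treat $u^{k+1}$ as an arbitrary point $z\in K$ and to apply co-coercivity at a point of the segment from $z$ to $P_K(u^k-F(u^k))$. The whole proof then uses the projection inequality twice and completes two squares of real numbers. It uses neither (1.2), firm nonexpansiveness, averaged operators nor Minty's lemma. Since (1.2) has a short proof of its own [11, Theorem 10.9], the gain over a fully streamlined version of the older argument lies in having fewer ingredients, more than in length.

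Two of our steps are classical. Estimate (3.3) is the three-point form of co-coercivity, of the kind used by Zhu and Marcotte [12]. The Cauchy sequence argument ending the proof of Theorem 4.1 is the usual one behind [6, Theorem 5.12]. Both are written out in full.

Section 2 fixes the notation, and Section 3 proves the key inequality. Section 4 deduces the theorem of [1] and then improves its rate for $\lambda<1$. Section 5 shows that the improved rate is attained when $\mu\le1/2$ and the error bound constant is at least $\mu$.

## 2. Preliminaries

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $d(u,C)=\inf_{p\in C}\|u-p\|$. The metric projection $P_K$ satisfies [13, Theorem 2.3 on p. 9]
$$\langle a-P_K(a),\,z-P_K(a)\rangle\le0\qquad\forall a\in H,\ z\in K. \tag{2.1}$$

For a mapping $F:K\to H$, the solution set and the residual of VI$(K,F)$ are
$$S=\{p\in K:\langle F(p),z-p\rangle\ge0\ \ \forall z\in K\},\qquad r(u)=\|u-P_K(u-F(u))\|.$$

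**Definition 2.1.** $F$ is *co-coercive* with modulus $\mu>0$ if
$$\langle F(u)-F(v),u-v\rangle\ge\mu\|F(u)-F(v)\|^2\qquad\forall u,v\in K.$$

**Remark 2.1.** By the Cauchy–Schwarz inequality, such a mapping is $(1/\mu)$-Lipschitz. Hence $S$ is closed.

## 3. The Gradient Projection Method

In this section $F$ is co-coercive with modulus $\mu$.

**Algorithm 3.1.** Choose $u^0\in K$ and $\lambda\in\,]0,2\mu[$, and set
$$u^{k+1}=P_K(u^k-\lambda F(u^k)),\qquad k=0,1,2,\dots$$

The version in [1] stops at a fixed point and continues the sequence as a constant, so it produces the same iterates. We write
$$s=\frac{\lambda}{2\mu}\in\,]0,1[,\qquad t=\min\{1,\lambda\},\qquad c=(1-s)t^2>0.$$

The key inequality does not involve the iterates.

**Proposition 3.1.** *For all $u,z\in K$ and $p\in S$,*
$$\|u-z\|^2+2\lambda\langle F(u),z-p\rangle\ge c\,r(u)^2. \tag{3.1}$$

*Proof.* Put $w=P_K(u-F(u))$, $\rho=\|u-w\|=r(u)$ and $\delta=\|u-z\|$. For $\theta\in[0,1]$, let
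$$x=(1-\theta)z+\theta w\in K,\qquad y=(1-\theta)\delta+\theta\rho,$$
so that $\|u-x\|\le y$. By (2.1) with $a=u-F(u)$ and the Cauchy–Schwarz inequality,
$$\langle F(u),z-x\rangle=\theta\langle F(u),z-w\rangle\ge\theta\langle u-w,z-w\rangle\ge\theta\rho(\rho-\delta)=\rho(y-\delta). \tag{3.2}$$
Let $g=F(u)-F(p)$. Since $\langle F(p),x-p\rangle\ge0$, co-coercivity gives
$$\langle F(u),x-p\rangle\ge\langle g,u-p\rangle-\langle g,u-x\rangle\ge\mu\|g\|^2-y\|g\|\ge-\frac{y^2}{4\mu}. \tag{3.3}$$
Adding (3.2) and (3.3), we find that for every $y$ in the closed interval with endpoints $\delta$ and $\rho$,
$$\delta^2+2\lambda\langle F(u),z-p\rangle\ge\delta^2+2\lambda\rho(y-\delta)-sy^2. \tag{3.4}$$

Take $y=\max\{\delta,t\rho\}$. Either $y=\delta$, or $\delta<y=\min\{\rho,\lambda\rho\}$. In both cases $y$ is admissible and $\lambda\rho(y-\delta)\ge y(y-\delta)$. Therefore
$$\delta^2+2\lambda\langle F(u),z-p\rangle\ge\delta^2+2y(y-\delta)-sy^2=(y-\delta)^2+(1-s)y^2\ge c\rho^2. \tag{3.5}$$
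□

**Corollary 3.1.** *For every $p\in S$ and $k\ge0$,*
$$\|u^{k+1}-p\|^2\le\|u^k-p\|^2-c\,r(u^k)^2. \tag{3.6}$$

*Proof.* Write $u=u^k$ and $v=u^{k+1}$. By (2.1) with $a=u-\lambda F(u)$ and $z=p$, followed by (3.1) with $z=v$,
$$\begin{aligned}\|u-p\|^2-\|v-p\|^2&=\|u-v\|^2+2\langle u-v,v-p\rangle\\&\ge\|u-v\|^2+2\lambda\langle F(u),v-p\rangle\ \ge\ c\,r(u)^2.\end{aligned}$$
□

## 4. Convergence Rate of the Gradient Projection Method

**Definition 4.1.** VI$(K,F)$ satisfies the *error bound* with constant $\eta>0$ if $S\ne\emptyset$ and
$$d(u,S)\le\eta\,r(u)\qquad\forall u\in K. \tag{4.1}$$

**Theorem 4.1** (Khanh, Vinh and Vuong [1]). *Let $F:K\to H$ be co-coercive with modulus $\mu$, let VI$(K,F)$ satisfy the error bound with constant $\eta$, and let $\lambda\in\,]0,2\mu[$. Then the sequence of Algorithm 3.1 converges in norm to some $u^*\in S$, and*
$$\|u^k-u^*\|\le2q^{k/2}\,d(u^0,S)\qquad\forall k\ge0, \tag{4.2}$$
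*where (with the convention $0^0=1$)*
$$q=\max\left\{0,\ 1-\frac{2\mu-\lambda}{2\mu}\Big(\frac{\min\{1,\lambda\}}{\eta}\Big)^2\right\}<1.$$

*Proof.* Let $d_k=d(u^k,S)$. Taking the infimum over $p\in S$ in (3.6) and using (4.1), we get
$$d_{k+1}^2\le(1-c/\eta^2)\,d_k^2\le q\,d_k^2.$$
Hence $d_k\le q^{k/2}d_0$. By (3.6) again, $\|u^m-p\|\le\|u^k-p\|$ for $m\ge k$ and $p\in S$, so
$$\|u^k-u^m\|\le\inf_{p\in S}\big(\|u^k-p\|+\|u^m-p\|\big)\le2d_k\le2q^{k/2}d_0.$$
Thus $\{u^k\}$ is a Cauchy sequence. Its limit $u^*$ lies in $S$, because $d_k\to0$ and $S$ is closed. Letting $m\to\infty$ gives (4.2). □

The proof of the rate is now complete. The rest of the paper is supplementary.

**Remark 4.1.** The statement in [1] also lists $q>0$. This can fail when $S=K$: for $F=0$, every $\eta>0$ is admissible, and a small $\eta$ gives $q=0$.

It does hold whenever $S\ne K$. Take $u\in K\setminus S$, so that $\rho=r(u)>0$ by (4.1). With $z=p$, (3.5) gives $\delta^2\ge(y-\delta)^2+(1-s)y^2$, where $y\ge t\rho>0$. Hence $\|u-p\|=\delta\ge(1-s/2)t\rho$ for all $p\in S$. Now (4.1) yields $\eta\ge(1-s/2)t$, and so
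$$c/\eta^2\le(1-s)/(1-s/2)^2<1.$$

For $z=u^{k+1}$, the maximum defining $y$ in Proposition 3.1 is in fact $\delta$, by (1.2), although the proof never needs to know this. A larger choice of $y$ gives a better rate than the one obtained from (1.1) and (1.2).

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, estimate (4.2) holds with $q$ replaced by $\tilde q=\max\{0,1-\tilde c/\eta^2\}$, where*
$$\tilde c=\begin{cases}\lambda(2\mu-\lambda)&\text{if }2\mu\le1,\\[2pt] \lambda\big(2-\lambda-\frac1{2\mu}\big)&\text{if }\lambda\le1\le2\mu,\\[2pt] 1-\frac{\lambda}{2\mu}&\text{if }\lambda\ge1.\end{cases}$$
*Moreover, $\tilde c>c$ for $\lambda<1$, and $\tilde c=c$ for $\lambda\ge1$.*

*Proof.* Let $\sigma=\min\{1,2\mu\}$. In all three cases,
$$\tilde c=2t\sigma-t^2-s\sigma^2=(1-s)\sigma^2-(\sigma-t)^2.$$
We bound the right side of (3.4) from below. If $\delta\ge\sigma\rho$, the choice $y=\delta$ gives $(1-s)\delta^2\ge\tilde c\rho^2$. If $\delta<\sigma\rho$, the choice $y=\sigma\rho$ is admissible, and since $\lambda\ge t$ it gives at least
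$$\delta^2+2t\rho(\sigma\rho-\delta)-s\sigma^2\rho^2=(\delta-t\rho)^2+\tilde c\rho^2.$$
So (3.1) holds with $\tilde c$ in place of $c$.

Next, $\tilde c-c=(\sigma-t)\big(2t-s(\sigma+t)\big)$. For $\lambda\ge1$ this vanishes, because $\sigma=t=1$. For $\lambda<1$ it is positive, because $t=\lambda<\sigma$ and $s(\sigma+t)<2s\sigma\le2\lambda$. In particular $\tilde c>0$, and the proofs of Corollary 3.1 and Theorem 4.1 apply unchanged. □

For fixed $\mu$ and $\lambda\to0$, the constant $\tilde c$ is of order $\lambda$, whereas $c$ is of order $\lambda^2$.

## 5. An Illustration

Plane rotations are standard test cases for such rates; compare [9, Example 4].

**Example 5.1.** Let $0<\mu\le1/2$ and $\eta\ge\mu$, and regard $H=K=\mathbb C$ as a real Hilbert space. Choose $\zeta\in\mathbb C$ with $|\zeta|=1/\eta$ and $\operatorname{Re}\zeta=\mu/\eta^2$, and let $F(u)=\zeta u$.

Since $\operatorname{Re}\zeta=\mu|\zeta|^2$, the mapping $F$ is co-coercive with modulus $\mu$. Also $S=\{0\}$, and (4.1) holds with equality. For $\lambda\in\,]0,2\mu[$, the iterates satisfy
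$$|u^{k+1}|^2=|1-\lambda\zeta|^2|u^k|^2=\Big(1-\frac{\lambda(2\mu-\lambda)}{\eta^2}\Big)|u^k|^2=\tilde q\,|u^k|^2.$$
Thus $\tilde q$ cannot be lowered for these parameters. For instance, $\mu=1/2$, $\eta=1$ and $\lambda=1/10$ give $q=0.991$, while the exact factor is $\tilde q=0.91$. We make no claim of optimality for $\mu>1/2$.
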